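# An Importance Inequality for Erasure Codes and the Near-Optimality of Repetition for Retrieval Under Token Erasure

Claude

*Autonomous unpublished manuscript*

**Abstract**—Importance-aware retrieval systems protect a query against erasures by repeating its important tokens more often. This paper bounds what any other code could gain. We consider arbitrary codes that map a query to $B$ token-sized packets, which are sent without feedback and erased independently. We prove that every such code has importance weights $\lambda_i$, of total at most $eB$, such that at every erasure probability $\epsilon$, each set $I$ of tokens is recovered with probability at most $\prod_{i\in I}(1-\epsilon)\lambda_i$. The constant $e$ is best possible. As a consequence, one repetition scheme with at most $(eK+1)B$ packets stochastically dominates the code at all erasure probabilities, once each token recovered by the code is discarded with probability $1/(K+1)$. An overhead logarithmic in the query length removes the discarding, up to a small failure probability, and this order is necessary. The comparisons extend to every query distribution and bounded retrieval loss. They hold at every vocabulary size if the competing receiver uses only the tokens it can recover. They hold for arbitrary receivers if the vocabulary is very large, randomly labeled, and made up of large classes of interchangeable words.

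**Index Terms**—Information retrieval, token erasure, importance-aware encoding, priority encoding, stochastic domination.

## I. Introduction

Remote search and retrieval-augmented generation send a query to a server that holds a corpus. On an unreliable link, some query tokens are lost, and the server may return the wrong document. A simple defense is to score the tokens by importance and repeat each one according to its score. Repetition is among the weakest erasure codes, however, and it is natural to ask how much is lost by building a system around it.

This paper shows that the loss is limited. Every feedback-free code with token-sized packets implicitly assigns an importance weight to each token. Repetition according to these weights nearly reproduces everything the code recovers, at all erasure probabilities at once. For one known erasure probability such a statement would be easy, since the transmitter could sample a set of tokens that the code would recover and repeat just those. The difficulty is to serve all erasure probabilities with a single allocation.

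The question belongs to semantic communication, where importance scores guide the use of channel resources [3] and tokens are the transmitted units [4], [5]. Its closest predecessor in coding theory is the priority encoding inequality of Albanese, Blömer, Edmonds, Luby, and Sudan [6]: if token $i$ can be recovered from any $b_i$ packets, then $\sum_i 1/b_i\le1$. Related converses are known for multilevel diversity coding [7] and erasure broadcast channels [8]. Work on graceful degradation studies the fraction of recovered symbols or an average distortion [9], [10]. Without erasures, Cung, Girish, and Telatar [11] show that keeping raw coordinates is optimal among binary linear sketches, for tasks that satisfy a monotonicity condition. A retrieval decision, in contrast, may depend in an arbitrary way on which tokens arrive together. To our knowledge, the joint law of the recovered tokens has not previously been compared with that of repetition for general codes.

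Ghasvarianjahromi, Barr, Yakimenka, and Kliewer [1], extending [2], approximate the retrieval error of a given repetition scheme and show experimentally that importance-aware allocation helps. They give no converse for other codes. We provide one in three steps.

1. Theorem 1 bounds the probability of recovering any set of tokens by a product of importance weights. The weights total at most $e$ times the number of packets, and $e$ cannot be improved.
2. Theorem 2 turns this into stochastic domination by repetition. Overhead $O(1/\gamma)$ suffices if each token recovered by the code is discarded with probability $\gamma$. Logarithmic overhead suffices, with high probability, if none is discarded.
3. Theorem 3 transfers both comparisons to retrieval. Under a large-vocabulary assumption, it also covers receivers that search directly on the coded packets. For independent tokens and additive scores, it gives constant-overhead guarantees against the unmodified code (Corollary 1).

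The proof of Theorem 1 combines the entropy argument of [6] with Marton's coupling [12] and Fujishige's decomposition of a submodular function [13]. Theorem 2 uses the theory of spread measures [14]–[19], and Theorem 3 uses the pinning method of communication lifting [20].

Section II states the problem, and Section III analyzes the two types of receiver. Section IV proves the main results. Section V gives examples showing their limits, and Section VI concludes.

## II. Problem Statement

### A. Notation & Terminology

We write $[L]=\{1,\dots,L\}$. For a vector $\mathbf a$, the restriction to $I$ is $\mathbf a_I$, and $a^I=\prod_{i\in I}a_i$. For a set function $f$, let $f(E\mid F)=f(E\cup F)-f(F)$. A *token* is one word of the query, and a *packet* is one channel symbol. The *$\theta$-thinning* $A^{(\theta)}$ of a set $A$ keeps each element independently with probability $\theta$. Constants in $O(\cdot)$ are absolute.

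### B. System Model

The vocabulary $[N]$ is partitioned into classes of words that are interchangeable for retrieval. In a TF-IDF system, a class may consist of the words with a common column in the term–document matrix. Classes may also be single words. Let $q(x)$ be the fraction of the vocabulary in class $x$.

A query has a class sequence $\mathbf x=(x_1,\dots,x_L)$ with an arbitrary distribution. The receiver holds $n$ documents and knows the map $\varphi$ from words to classes. The transmitter does not know the corpus. We model this by taking $\varphi$ to be a uniformly random relabeling of the partition, independent of $\mathbf x$. Given $(\varphi,\mathbf x)$, the tokens $w_i$ are independent and uniform on $\varphi^{-1}(x_i)$.

A *code* is any map $\mathbf c:[N]^L\to[N]^B$. Each of its $B$ packets is erased independently with probability $\epsilon$. We put $p=1-\epsilon$ and denote the set of surviving packets by $S_p$. The receiver observes
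$$
\bigl(\varphi,\;S_p,\;\mathbf c_{S_p}(\mathbf w)\bigr). \tag{1}
$$
It selects an output from a finite set and incurs a loss in $[0,1]$ that depends on $\mathbf x$ and the output. Examples are the retrieval error of [1], the failure of a ranked list to contain the best document, and a normalized shortfall in relevance.

A *repetition scheme* sends $r_i$ copies of token $i$. We denote by $Y_p$ the set of tokens with at least one surviving copy.

The code may be chosen using importance scores and random seeds known at both ends. These may be correlated with $\mathbf x$, provided the model above holds after conditioning on them. We condition on them throughout.

Let $\mathcal R(\mathbf c,\epsilon)$ be the least expected loss over the receivers allowed. We also define a perturbed risk $\mathcal R^\gamma(\mathbf c,\epsilon)$. Here, before the tokens are drawn and encoded, each $x_i$ is independently replaced with probability $\gamma$ by a fresh sample from its marginal distribution. The loss is still measured against the original $\mathbf x$.

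## III. Analysis

We describe each of two types of receiver by a rank function. The ground set is the disjoint union of the $L$ token positions and the $B$ packet positions.

**Definition 1.** Let $0\le\eta<1/2$. A *rank function with slack $\eta$* is a nondecreasing submodular function $f$ on this ground set such that $f(\emptyset)=0$, every singleton has value at most $1$, and
$$
f(i\mid[L]\setminus\{i\})\ge1-\eta\qquad\text{for every token } i.
$$
Its *recovered set* for a set $S$ of packets is
$$
D(S)=\{i\in[L]: f(i\mid S)\le\eta\}.
$$

### A. Token-Wise Decoding

Token $i$ is *recovered* from $S$ if $w_i$ is a function of $\mathbf c_S(\mathbf w)$ on $[N]^L$. A *token-wise* receiver uses only $\varphi$, the erasure pattern, and the recovered tokens. This is the usual separation between an erasure decoder and a search engine.

Let $\mathbf W$ be uniform on $[N]^L$. Let $f(E)$ be the entropy, in base $N$, of those variables $W_i$ and $c_b(\mathbf W)$ that are indexed by $E$. Then $f$ is a rank function with slack $0$, and $D(S)$ is exactly the set of recovered tokens. No linearity is assumed.

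### B. Joint Decoding

A *joint* receiver is any function of (1). It may exploit partial information about tokens that it cannot recover. For such receivers we make the following assumption.

**Assumption 1 (Large vocabulary).** Fix $\delta\in(0,1)$ and $\Lambda\ge1$, and let $m=L+B$. Every class has $q(x)\ge1/\Lambda$, and
$$
\ln N\ge C\,m^2\ln^2(m\Lambda/\delta),
$$
where $C$ is a sufficiently large absolute constant.

Set $\beta=\delta^2/(16L^22^L\Lambda^{2L})$. For a packet set $S$ and $\mathbf w\in[N]^L$, let $A(S,\mathbf w)$ be a set $A\subseteq[L]$ that maximizes
$$
\beta^{-|A|}\,\Pr\bigl(\mathbf W_A=\mathbf w_A\mid \mathbf c_S(\mathbf W)=\mathbf c_S(\mathbf w)\bigr), \tag{2}
$$
with ties broken by a fixed rule. Since $\beta N>1$, we have $A(\emptyset,\mathbf w)=\emptyset$.

**Lemma 1 (Reduction to a random subset).** *Under Assumption 1, fix $p$ and let $A=A(S_p,\mathbf W)$, where $\mathbf W$ is uniform and independent of $S_p$. There is a single randomized map whose output on $(A,\mathbf x_A)$ is, for every $\mathbf x$, within total variation distance $\delta/2$ of the law of (1) given $\mathbf x$.*

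*Proof:* See Appendix A. ∎

**Lemma 2 (A rank function for typical inputs).** *Under Assumption 1, for all but a fraction $\delta/4$ of the inputs $\mathbf w\in[N]^L$, there is a rank function with slack $\eta\le 1/(100\ln(4B/\delta))$ such that $A(S,\mathbf w)\subseteq D(S)$ for every $S$.*

*Proof:* See Appendix B. ∎

## IV. Theoretical Results

We first collect three probabilistic lemmas. We then prove the importance inequality and derive its consequences for repetition and retrieval.

### A. Preliminaries

The first lemma integrates Marton's coupling [12] over the survival probability.

**Lemma 3 (Integrated coupling bound).** *Let $\psi$ be a nonincreasing function on the subsets of $[B]$ that drops by at most $1$ when one element is added. Suppose that $\psi\le0$ on a nonempty family $\mathcal A$. Then, for $0<p<1$,*
$$
\ln\frac1{\Pr(S_p\in\mathcal A)}\ \ge\ \int_p^1\mathbb E\,\psi(S_t)\,\frac{dt}{t}.
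$$

*Proof:* Let $S$ have the law of $S_p$ conditioned on $\mathcal A$, and put $\alpha_b=\Pr(b\in S\mid S\cap[b-1])$. Take independent uniform variables $U_b\in[0,1]$. Generate $S$ sequentially by including $b$ when $U_b\le\alpha_b$, and set $S_t=\{b:U_b\le t\}$. Then
$$
\psi(S_t)\le\psi(S\cup S_t)+|S\setminus S_t|\le|S\setminus S_t|,
$$
so $\mathbb E\psi(S_t)\le\sum_b\mathbb E(\alpha_b-t)_+$.

The integral $\int_p^1(\alpha-t)_+\,dt/t$ vanishes for $\alpha\le p$ and equals $\alpha\ln(\alpha/p)-\alpha+p$ otherwise. It is at most the binary divergence $d(\alpha\|p)$, because $(1-\alpha)\ln\frac{1-\alpha}{1-p}\ge p-\alpha$. By the chain rule, $\sum_b\mathbb E\,d(\alpha_b\|p)=-\ln\Pr(S_p\in\mathcal A)$. ∎

A random set $A\subseteq[L]$ is *$\mathbf a$-spread* if $\Pr(I\subseteq A)\le a^I$ for every $I$. In the next two lemmas, $A$ is $\mathbf a$-spread, $K>0$, and $Y$ contains each $i$ independently with probability at least $1-e^{-Ka_i}$.

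**Lemma 4 (Domination after thinning).** *For $\theta=K/(K+1)$, there is a coupling in which $A^{(\theta)}\subseteq Y$ almost surely.*

*Proof:* See Appendix C. ∎

**Lemma 5 (Covering).** *There is a coupling in which $\mathbb E|A\setminus Y|\le2^{-\lfloor K/6\rfloor}\,\mathbb E|A|$.*

*Proof:* See Appendix D. ∎

We claim no priority for these two lemmas. Talagrand [14] conjectured a comparison of the kind in Lemma 4, and the idea of testing a spread measure against squared Fourier coefficients is due to Li [15]. Lemma 5 is a weighted form of the spread lemma [16], [17], proved by the resampling method of [18], [19].

### B. The Importance Inequality

**Theorem 1 (Importance inequality).** *For every code $\mathbf c:[N]^L\to[N]^B$, there are weights $\lambda_i\ge0$, at most $B$ of them nonzero, with $\sum_i\lambda_i\le eB$ and*
$$
\Pr\bigl(I\subseteq D(S_p)\bigr)\le\prod_{i\in I}(p\lambda_i) \tag{3}
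$$
*for all $I\subseteq[L]$ and all $p\in[0,1]$.*

*More generally, let $f$ be a rank function with slack $\eta$, let $0<p_0<1$, and put $B'=B/(1-2\eta)$. Then (3) holds for all $p\ge p_0$ with weights of total at most $eB'p_0^{-2\eta}$, at most $B'$ of which are nonzero.*

*Proof:* We prove the general statement. The first statement follows by taking $\eta=0$ and a convergent subsequence of weight vectors as $p_0\to0$. The endpoint values of $p$ follow by continuity.

Let $T=D([B])$. Tokens outside $T$ are never recovered and receive weight zero. We may assume $T\ne\emptyset$. Since
$$
(1-\eta)|T|\le f(T)\le f([B])+\eta|T|\le B+\eta|T|,
$$
we have $|T|\le B'$. Put $\tau=\ln(1/p_0)$, and let $S_t=[B]$ for $t\ge1$.

*Step 1: A supermodular bound.* For $I\subseteq T$, define
$$
\Phi(I)=\int_{p_0}^1\bigl(|I|-\mathbb E f(I\mid S_t)\bigr)\frac{dt}t .
$$
The integrand is nonnegative. The function $\Phi$ is supermodular, because $f(\cdot\mid S)$ is submodular.

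The function $\psi(S)=f(I\mid S)-\eta|I|$ is nonincreasing, and it is nonpositive when $I\subseteq D(S)$. Adding a packet $b$ lowers it by $f(b\mid S)-f(b\mid S\cup I)\le1$. For $p_0\le p<1$, Lemma 3 therefore gives
$$
\ln\Pr\bigl(I\subseteq D(S_p)\bigr)\le|I|(\ln p+\eta\tau)+\Phi(I). \tag{4}
$$

*Step 2: Choice of the weights.* Following [13], we build a chain $\emptyset=T_0\subsetneq T_1\subsetneq\dots\subsetneq T_J=T$. Given $T_{j-1}$, choose $T_j$ to maximize
$$
y_j=\frac{\Phi(T_j)-\Phi(T_{j-1})}{k_j},\qquad k_j=|T_j\setminus T_{j-1}|.
$$
Then $y_j\ge y_{j+1}$, since otherwise $T_{j+1}$ would have been a better choice at step $j$. Supermodularity and the maximality of $y_j$ give
$$
\begin{aligned}
\Phi(I)&=\sum_j\bigl[\Phi(I\cap T_j)-\Phi(I\cap T_{j-1})\bigr]\\
&\le\sum_j\bigl[\Phi((I\cap T_j)\cup T_{j-1})-\Phi(T_{j-1})\bigr]\\
&\le\sum_j y_j\,|I\cap(T_j\setminus T_{j-1})|.
\end{aligned}
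$$
By (4), inequality (3) holds with $\lambda_i=e^{y_j+\eta\tau}$ for $i\in T_j\setminus T_{j-1}$. It remains to bound the total weight.

*Step 3: A budget shared by all erasure probabilities.* Let $h_j(t)=\mathbb E f(S_t\mid T_j)$. The multilinear extension of a submodular function has nonpositive mixed second derivatives, so $h_j$ is concave on $[0,1]$. Also, $0\le h_j(t)\le Bt$, and $h_j$ is constant for $t\ge1$. Hence $h_j(t)/t$ is nonincreasing on $(0,\infty)$. Define
$$
g_j(t)=\frac{h_{j-1}(t)-h_j(t)}{k_j}
=\frac{f(T_j\mid T_{j-1})-\mathbb E f(T_j\mid T_{j-1}\cup S_t)}{k_j}.
$$
For any $0<t_1\le\dots\le t_J$, telescoping as in [6] yields
$$
\sum_j\frac{k_jg_j(t_j)}{t_j}
\le\frac{h_0(t_1)}{t_1}+\sum_{j=1}^{J-1}\left[\frac{h_j(t_{j+1})}{t_{j+1}}-\frac{h_j(t_j)}{t_j}\right]\le B. \tag{5}
$$

*Step 4: The total weight.* We have $(1-\eta)k_j\le f(T_j\mid T_{j-1})\le k_j$. It follows that $0\le g_j\le1$, that $g_j(t)\ge1-2\eta$ for $t\ge1$, and that
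$$
y_j\le\eta\tau+\int_0^1g_j(t)\frac{dt}t. \tag{6}
$$
Put $\rho_j=e^{y_j-\eta\tau}$ and $Z=\sum_jk_j\rho_j$. Let $\hat g_j$ equal $g_j$ on $(0,1]$ and $1$ on $(1,\infty)$, so that $\hat g_j\le g_j/(1-2\eta)$.

The $\rho_j$ are nonincreasing. We may therefore take $t_j=u/\rho_j$ in (5), which gives, for every $u>0$,
$$
G(u):=\sum_j\frac{k_j\rho_j}{Z}\,\hat g_j(u/\rho_j)\le\min\Bigl\{1,\frac{uB'}Z\Bigr\}.
$$
On the other hand, (6) shows that for $z\ge\rho_1$,
$$
\int_0^z\hat g_j(u/\rho_j)\frac{du}u=\int_0^1g_j(t)\frac{dt}t+\ln\frac z{\rho_j}\ge\ln z.
$$
Averaging over $j$ and taking $z\ge\max\{\rho_1,Z/B'\}$, we obtain
$$
\ln z\le\int_0^zG(u)\frac{du}u\le1+\ln\frac{zB'}Z .
$$
Thus $Z\le eB'$, and $\sum_i\lambda_i=e^{2\eta\tau}Z\le eB'p_0^{-2\eta}$. ∎

### C. Domination by Repetition

**Theorem 2 (One repetition scheme for all erasure probabilities).** *For every code $\mathbf c:[N]^L\to[N]^B$ and every $K>0$, there is a repetition scheme with at most $(eK+1)B$ packets such that, for every $p\in[0,1]$:*

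*(a) there is a coupling in which $D(S_p)^{(\theta)}\subseteq Y_p$ almost surely, where $\theta=K/(K+1)$;*

*(b) there is a coupling in which $\mathbb E|D(S_p)\setminus Y_p|\le2^{-\lfloor K/6\rfloor}\,\mathbb E|D(S_p)|$.*

*In particular, if $K\ge6\lceil\log_2(L/\delta)\rceil$, then $D(S_p)\subseteq Y_p$ with probability at least $1-\delta$ under the second coupling.*

*Proof:* Take the weights of Theorem 1 and set $r_i=\lceil K\lambda_i\rceil$. Then $\sum_ir_i\le eKB+B$. The set $D(S_p)$ is spread with $a_i=p\lambda_i$. Under repetition, the tokens survive independently with probabilities $1-(1-p)^{r_i}\ge1-e^{-Ka_i}$. Lemmas 4 and 5 give (a) and (b). The last claim follows from Markov's inequality. ∎

### D. Retrieval Error

**Theorem 3 (Near-optimality of repetition for retrieval).** *Fix a code $\mathbf c:[N]^L\to[N]^B$, $K>0$, and $\delta\in(0,1)$. Suppose that either the receiver of $\mathbf c$ is token-wise, or Assumption 1 holds. Then there is a repetition scheme $\mathbf r$, possibly chosen by shared randomness, with at most $(3K+2)B$ packets, such that*
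$$
\mathcal R(\mathbf r,\epsilon)\le\mathcal R^{1/(K+1)}(\mathbf c,\epsilon)+\delta \tag{7}
$$
*for every $\epsilon$, every query distribution, and every loss with values in $[0,1]$. If $K\ge6\lceil\log_2(4L/\delta)\rceil$, then also*
$$
\mathcal R(\mathbf r,\epsilon)\le\mathcal R(\mathbf c,\epsilon)+\delta. \tag{8}
$$
*The scheme depends only on $\mathbf c$ and $K$ and, in the second case, on $\delta$ and $\Lambda$.*

*Proof:* In the token-wise case, take the scheme of Theorem 2 and put $A=D(S_p)$. The data used by the code's receiver can be simulated exactly from $(A,\mathbf x_A)$.

In the joint case, put $A=A(S_p,\mathbf W)$, where $\mathbf W$ is a uniform dummy input, independent of the query. We use $\mathbf W$ as the shared randomness. If it is exceptional in Lemma 2, send nothing. Otherwise, apply Theorem 1 to its rank function with $p_0=\delta/(4B)$, and set $r_i=\lceil K\lambda_i\rceil$. The bound on $\eta$ gives $\sum_i\lambda_i\le3B$ and $B'\le2B$, so at most $(3K+2)B$ packets are used.

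For $p\ge p_0$, the set $A$ is spread with $a_i=p\lambda_i$ conditionally on each nonexceptional $\mathbf W$, so Lemmas 4 and 5 apply conditionally. For $p<p_0$, both $S_p$ and $A$ are empty with probability at least $1-\delta/4$.

In either case, for each $p$ we obtain a coupling of $(A,A^{(\theta)},Y_p)$, with $\theta=K/(K+1)$, in which
$$
\Pr\bigl(A^{(\theta)}\not\subseteq Y_p\bigr)\le\delta/4 .
$$
This coupling does not involve $\mathbf x$. The repetition receiver knows $Y_p$ and $\mathbf x_{Y_p}$. It draws $(A,A^{(\theta)})$ from the coupling given $Y_p$. It keeps the true classes on $A^{(\theta)}$ and fills $A\setminus A^{(\theta)}$ with fresh samples from the marginals.

Except on the failure event, this produces $(A,\tilde{\mathbf x}_A)$, where $\tilde{\mathbf x}$ is the query perturbed with $\gamma=1/(K+1)$. The receiver then simulates the code's observation, using Lemma 1 in the joint case, and runs the code's decision rule. The expected loss increases by at most $\delta/4+\delta/2$. This proves (7).

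For (8), use the coupling of Lemma 5 instead. Now $\Pr(A\not\subseteq Y_p)\le\delta/4+L2^{-\lfloor K/6\rfloor}\le\delta/2$. The same simulation applies to $(A,\mathbf x_A)$, with no perturbation. ∎

The TF-IDF scores of [1] are sums of contributions from the individual query terms. For scores of this form and independent tokens, the perturbation in (7) can be removed.

**Corollary 1 (Additive scores).** *In the setting of Theorem 3, let $K$ be an integer and let $x_1,\dots,x_L$ be independent. Let document $j\in[n]$ have score $s_j(\mathbf x)=\sum_is_{ij}(x_i)$. The following hold for every $\epsilon$.*

*(a) The least probability $P_e$ of missing the best-scoring document, with ties broken by index, satisfies*
$$
P_e(\mathbf r,\epsilon)\le P_e(\mathbf c,\epsilon)+\binom n2\frac1{\sqrt{K+1}}+\delta .
$$

*(b) If $s_{ij}\ge0$ and $s_j\le1$, then for any number of documents, the largest expected score $V$ of the retrieved document satisfies*
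$$
V(\mathbf r,\epsilon)\ge\frac K{K+1}\,V(\mathbf c,\epsilon)-\delta .
$$

*Proof:* The perturbed query $\tilde{\mathbf x}$ has the same law as $\mathbf x$. We bound the right side of (7) using the decision rule that is optimal for $\tilde{\mathbf x}$.

For (a), it suffices to show that each pairwise comparison of documents differs between $\mathbf x$ and $\tilde{\mathbf x}$ with probability at most $(K+1)^{-1/2}$. We use Peres's argument [21]. Assign the positions independently and uniformly to $K+1$ groups. Take two independent queries, and let one uniform sign per group decide which query supplies that group. Flipping one uniformly chosen sign produces a pair distributed as $(\mathbf x,\tilde{\mathbf x})$.

Given the groups and the two queries, the comparison is a threshold function of the signs, and so is monotone in each sign. Its influences are therefore the absolute values of its first-level Fourier coefficients. These sum to at most $\sqrt{K+1}$, which proves the claim.

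For (b), apply (7) to the loss $1-s_j(\mathbf x)$. With $\theta=K/(K+1)$,
$$
\mathbb E[s_j(\mathbf x)\mid\tilde{\mathbf x}]=\theta s_j(\tilde{\mathbf x})+(1-\theta)\,\mathbb E s_j(\mathbf x)\ge\theta s_j(\tilde{\mathbf x}).
$$
The code's output is independent of $\mathbf x$ given $\tilde{\mathbf x}$, and the result follows. ∎

## V. Tightness and Examples

Whenever a Reed–Solomon code appears below, $N$ is a prime power with $N\ge B$.

### A. The Constant $e$ Is Optimal

A Reed–Solomon code recovers all $L$ tokens from any $L$ packets. Taking $I=[L]$ and $p\to0$ in (3) gives $\prod_i\lambda_i\ge\binom BL$. By the inequality of arithmetic and geometric means,
$$
\frac1B\sum_i\lambda_i\ge\frac LB\binom BL^{1/L}.
$$
As $B\to\infty$, the right side tends to $L/(L!)^{1/L}$. This tends to $e$ as $L\to\infty$.

### B. Logarithmic Overhead Is Necessary

Take a Reed–Solomon code with $B=2L$, and let $\epsilon=1/4$. By Hoeffding's inequality, it recovers every token with probability at least $1-e^{-L/4}$. By convexity, a repetition scheme with at most $\kappa B$ packets misses
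$$
\sum_i4^{-r_i}\ge L\,16^{-\kappa}
$$
tokens on average. The exponential decay in Theorem 2(b) is therefore optimal up to the constant in the exponent.

This gap appears in retrieval as well. Let the $x_i$ be independent and uniform on two classes $(i,0)$ and $(i,1)$, with all $2L$ classes of nearly equal size. Index the documents by $\{0,1\}^L$, and score each by its number of agreements with the query. The Reed–Solomon code finds the best document with probability at least $1-e^{-L/4}$. Repetition finds it with probability at most
$$
\prod_i\bigl(1-4^{-r_i}/2\bigr)\le\exp\bigl(-L\,16^{-\kappa}/2\bigr).
$$
Hence, for fixed $\delta$, (8) requires overhead $\kappa=\Omega(\log L)$. Both bounds extend to random allocations by averaging.

### C. Feedback and Larger Packets

Theorem 1 does not follow from the counting bound $|D(S)|\le|S|$. With feedback and $L=B$, the transmitter can resend each token until it arrives. Token $i$ is then delivered exactly when $|S_p|\ge i$, which has probability at least $1/2$ at $p=i/B$. Inequality (3) would force $\sum_i\lambda_i\ge(B/2)\ln B$.

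The restriction to token-sized packets is also needed. A packet that carries two tokens delivers both with probability $p$, whereas (3) allows only order $p^2$.

## VI. Conclusion

Every feedback-free code with $B$ token-sized packets has importance weights of total at most $eB$ that bound all of its joint recovery probabilities, at every erasure probability. Repetition according to these weights matches the code's retrieval performance up to $\delta$. The overhead is constant if the code is run on a slightly perturbed query, and logarithmic otherwise. To this extent, the design of a query code reduces to the choice of an importance allocation.

The results have three limitations. For joint receivers, Assumption 1 requires a vocabulary far larger than those used in practice. For discarding probability $\gamma$, we locate the best overhead in Theorem 2(a) only between orders $\log(1/\gamma)$ and $1/\gamma$. Finally, the comparisons concern optimal decision rules, and we make no claim about the cost of computing these rules or the weights.

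## Appendix A: Proof of Lemma 1

Given $(A,\mathbf x_A)$, the simulator draws $(S,\mathbf W)$ from its conditional law given $A$. If the words in $\mathbf W_A$ are distinct, it draws $\varphi$ conditioned on $\varphi(W_i)=x_i$ for all $i\in A$. Otherwise it draws $\varphi$ unconditionally. It outputs $(\varphi,S,\mathbf c_S(\mathbf W))$.

Fix $S$ and $\mathbf x$. All expectations below use the reference law under which $\mathbf W$ is uniform and independent of $\varphi$. Put $\Gamma=(\mathbf c_S(\mathbf W),A,\mathbf W_A)$ and
$$
\ell_I(\varphi,\mathbf w)=\prod_{i\in I}\frac{\mathbf 1\{\varphi(w_i)=x_i\}}{q(x_i)}\in[0,\Lambda^L].
$$
It suffices to compare the true and simulated laws of $(\varphi,\Gamma)$. The true law has density $\mathbb E[\ell_{[L]}\mid\varphi,\Gamma]$ with respect to the reference law.

For at most $2L$ distinct words $v_k$ and any classes $\xi_k$, sampling without replacement gives
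$$
\Pr\bigl(\varphi(v_k)=\xi_k\text{ for all }k\bigr)=\bigl(1+O(L^2\Lambda/N)\bigr)\prod_kq(\xi_k). \tag{9}
$$
The vector $\mathbf W$ contains a repeated word with probability at most $L^2/(2N)$. Hence the simulated density is within $O(L^2\Lambda^L/N)$ of $\ell_A$ in mean absolute value.

It remains to bound $\mathbb E[\Delta\mid\varphi,\Gamma]$, where $\Delta=\ell_{[L]}-\ell_A$. Let $\mathbf W'$ be a conditionally independent copy of $\mathbf W$ given $\Gamma$, independent of $\varphi$. Then
$$
\mathbb E\bigl(\mathbb E[\Delta\mid\varphi,\Gamma]\bigr)^2=\mathbb E\bigl[\Delta(\varphi,\mathbf W)\,\Delta(\varphi,\mathbf W')\bigr]. \tag{10}
$$
Suppose that the words in $\mathbf W_A$, $\mathbf W_{A^c}$, and $\mathbf W'_{A^c}$ are all distinct. Expand the product into four terms. By (9), each has expectation over $\varphi$ equal to $(1+O(L^2\Lambda/N))/\prod_{i\in A}q(x_i)$, apart from its sign. The leading terms cancel, leaving $O(L^2\Lambda^{L+1}/N)$.

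To bound the probability of a coincidence, define, for each fixed set $I$,
$$
\alpha_I=\Pr\bigl(A=I\mid\mathbf c_S(\mathbf W),\mathbf W_I\bigr).
$$
Then $\mathbb E[1/\alpha_A]=\sum_I\mathbb E[\mathbf 1\{A=I\}/\alpha_I]\le2^L$. If $A(S,\mathbf w)=I$ and $j\notin I$, maximality in (2) gives
$$
\Pr\bigl(W_j=w_j\mid\mathbf c_S(\mathbf W)=\mathbf c_S(\mathbf w),\ \mathbf W_I=\mathbf w_I\bigr)\le\beta .
$$
Consequently, $\Pr(W'_j=v\mid\Gamma)\le\beta/\alpha_A$ for every word $v$ and every $j\notin A$. A coincidence therefore has probability at most $L^22^L\beta+L^2/N$.

Since $|\Delta|\le\Lambda^L$, the quantity (10) is at most
$$
L^22^L\Lambda^{2L}\beta+O(L^2\Lambda^{2L}/N)=\delta^2/16+O(L^2\Lambda^{2L}/N).
$$
By the Cauchy–Schwarz inequality and Assumption 1, the total variation distance is at most $\delta/2$. Averaging over $S$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

For a subset $E$ of the ground set, let $V_E(\mathbf w)$ list the corresponding tokens and packets. Define
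$$
\iota_{\mathbf w}(E)=-\ln\Pr\bigl(V_E(\mathbf W)=V_E(\mathbf w)\bigr).
$$
This function is nondecreasing in $E$, and it equals $|I|\ln N$ on every set $I$ of tokens.

For distinct $u,v\notin E$ and for each packet $b$, consider the quantities
$$
\iota_{\mathbf W}(E\cup\{u,v\})+\iota_{\mathbf W}(E)-\iota_{\mathbf W}(E\cup\{u\})-\iota_{\mathbf W}(E\cup\{v\})
\quad\text{and}\quad
\iota_{\mathbf W}(\{b\})-\ln N .
$$
The exponential of each has mean at most $1$. For the first, the mean is a partial sum of $P(V_E)P(V_u\mid V_E)P(V_v\mid V_E)$. For the second, it is the number of values of the packet divided by $N$.

There are at most $m^22^m$ such quantities. By Markov's inequality, all of them are at most $s=\ln(4m^22^m/\delta)$, except on a fraction $\delta/4$ of the inputs. For a nonexceptional $\mathbf w$, set
$$
f(E)=\frac{\iota_{\mathbf w}(E)+s|E|(2m-|E|)/2}{\ln N+(m+1)s}.
$$
The added term has increments in $(0,ms)$ and second differences equal to $-s$. Thus $f$ is nondecreasing and submodular, and its singleton values are at most $1$. Put
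$$
\eta=\frac{L\ln(1/\beta)+(m+1)s}{\ln N}.
$$
Then $f(i\mid[L]\setminus\{i\})\ge1-\eta$ for every token $i$.

Comparing $A=A(S,\mathbf w)$ with the empty set in (2) shows that $\iota_{\mathbf w}(A\mid S)\le L\ln(1/\beta)$. Hence $f(i\mid S)\le\eta$ for each $i\in A$, that is, $A(S,\mathbf w)\subseteq D(S)$.

Finally, the numerator of $\eta$ is $O(m^2\ln(m\Lambda/\delta))$. For large enough $C$, Assumption 1 gives the stated bound on $\eta$. ∎

## Appendix C: Proof of Lemma 4

We use Strassen's theorem [22]: two random subsets $U$ and $V$ of a finite set can be coupled with $U\subseteq V$ if $\Pr(U\in\mathcal U)\le\Pr(V\in\mathcal U)$ for every upward-closed family $\mathcal U$.

Discard the coordinates with $a_i=0$. Since $1-e^{-y}\ge y/(1+y)$, we may assume that $Y$ contains $i$ with probability $\pi_i=Ka_i/(1+Ka_i)$. Identify sets with vectors $\mathbf z\in\{0,1\}^L$, and let $F$ be the indicator of an upward-closed family $\mathcal U$. Expand
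$$
F=\sum_I\hat F(I)\chi_I,\qquad\chi_I=\prod_{i\in I}\frac{z_i-\pi_i}{\sqrt{\pi_i(1-\pi_i)}} .
$$
By Parseval's identity, $\sum_I\hat F(I)^2=\Pr(Y\in\mathcal U)$.

Fix a set $E$, and put $F_E=\sum_{I\subseteq E}\hat F(I)\chi_I$. This is the conditional expectation of $F$ given $\mathbf z_E$. As $\mathcal U$ is upward closed, $F_E$ equals $1$ on every subset of $E$ that lies in $\mathcal U$.

Give the functions of $\mathbf z_E$ the tensor-product inner product in which the functions $\sqrt{a^I}\chi_I$, for $I\subseteq E$, are orthonormal. In one coordinate,
$$
\langle1,1-z_i\rangle=1-\pi_i,\qquad
\|1-z_i\|^2=(1-\pi_i)^2+\frac{\pi_i(1-\pi_i)}{a_i}=(1-\pi_i)^2(1+K).
$$
Let $v_i=(1-z_i)/\|1-z_i\|$, and let $u_i$ be a function of $z_i$ of unit norm orthogonal to $v_i$. Then $\langle1,v_i\rangle^2=1-\theta$ and $\langle1,u_i\rangle^2=\theta$. The functions
$$
e_H=\prod_{i\in H}u_i\prod_{i\in E\setminus H}v_i,\qquad H\subseteq E,
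$$
form an orthonormal basis, and $\langle1,e_H\rangle^2=\Pr(E^{(\theta)}=H)$.

The function $1-F_E$ is a linear combination of the point indicators of sets $H'\subseteq E$ with $H'\notin\mathcal U$. Such an indicator equals $\prod_{i\in H'}z_i\prod_{i\in E\setminus H'}(1-z_i)$. It therefore lies in the span of the $e_H$ with $H\subseteq H'$, and none of these sets $H$ belongs to $\mathcal U$. Hence $\langle F_E,e_H\rangle=\langle1,e_H\rangle$ whenever $H\in\mathcal U$. By Bessel's inequality,
$$
\Pr\bigl(E^{(\theta)}\in\mathcal U\bigr)\le\|F_E\|^2=\sum_{I\subseteq E}\frac{\hat F(I)^2}{a^I}.
$$
Setting $E=A$ and averaging gives
$$
\Pr\bigl(A^{(\theta)}\in\mathcal U\bigr)\le\sum_I\hat F(I)^2\,\frac{\Pr(I\subseteq A)}{a^I}\le\Pr(Y\in\mathcal U).\qquad∎
$$

## Appendix D: Proof of Lemma 5

Let $j=\lfloor K/6\rfloor$. Generate the coordinates of $Y$ with $a_i>1/8$ independently of everything else. Each is missed with probability at most $e^{-K/8}\le2^{-j}$. We may therefore restrict attention to coordinates with $0<a_i\le1/8$.

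Let $X$ contain each $i$ independently with probability $\pi_i=4a_i$. Since $1-4a_i\ge e^{-6a_i}$, the set $Y$ can be coupled to contain the union of $j$ independent copies of $X$. It suffices to show, by induction on $j$, that every $\mathbf a$-spread set can be coupled with $j$ such copies so that the expected uncovered size is at most $2^{-j}$ times its expected size. The case $j=0$ is trivial.

Let $\nu$ be the law of $A$, take $X$ independent of $A$, and put $U=A\cup X$. The law of $U$ has density
$$
Z(U)=\sum_{E\subseteq U}\nu(E)/\pi^E
$$
with respect to the law of $X$. In particular, $\mathbb E\ln Z(U)\ge0$. Draw $A'$ from the conditional law of $A$ given $U$, which assigns probability $\nu(E)/(\pi^EZ(U))$ to each $E\subseteq U$. Then $A'$ has law $\nu$, and $A'\setminus X\subseteq A\cap A'$.

Given $A$, the event $E\subseteq U$ has probability $\pi^{E\setminus A}$. Therefore
$$
\mathbb E\bigl[Z(U)\,4^{|A\cap A'|}\bigm|A\bigr]
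=\sum_E\frac{\nu(E)}{a^{A\cap E}}
\le\sum_{I\subseteq A}\frac{\nu\{E:I\subseteq E\}}{a^I}\le2^{|A|}.
$$
Taking logarithms and applying Jensen's inequality gives $\mathbb E|A\cap A'|\le\mathbb E|A|/2$. Thus $\mathbb E|A'\setminus X|\le\mathbb E|A|/2$.

Conditionally on $X$, the remainder $A'\setminus X$ is still $\mathbf a$-spread, because it is contained in $A$ and $A$ is independent of $X$. Apply the induction hypothesis to this conditional law. The resulting $j-1$ copies have the same product law for every value of $X$, so they are independent of $X$. Together with $X$, they leave at most $2^{-j}\mathbb E|A|$ elements of $A'$ uncovered in expectation. ∎
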